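# The Residual Error of Multi-Bit Watermarking with the Shortest Key

Claude

*Autonomous unpublished manuscript*

## Abstract

A distortion-free watermark with $m$ messages and worst-case false-alarm probability $\alpha$ can be error-free only if its uniform key takes at least $m/\alpha$ values. At this key size, the optimal error is, within a factor of two, the imbalance of the best division of the length-$T$ sequences into $m/\alpha$ groups. We determine the order of this imbalance for almost every memoryless source and almost every Markov source. At rates between the min-entropy and the entropy, the shortest key attains the unrestricted optimum exactly for all large $T$. Below the min-entropy, the optimal error is $\exp(-\Theta(T^{n+1}))$, where $n$ is the number of free parameters of the source. For binary memoryless sources we find the exact constant, which does not depend on the bias. In particular, for almost every biased coin, the fairest bit computable from $T$ tosses has bias $\exp(-T^2/2+o(T^2))$.

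## 1 Introduction

A multi-bit watermark hides one of $m$ messages in a sample from a generative distribution $Q$, so that a detector holding a key can read it. He et al. [1] study this task under strong secrecy and a worst-case false-alarm constraint $\alpha$. Without distortion, their lower bound on the detection error is

$$\beta^*=\sum_{x^T}\big(Q(x^T)-\alpha/m\big)_+ .$$

Their deterministic construction sorts sequences into groups and applies a Latin square to the groups. A sequence cannot be split, so the groups miss their target mass $\alpha/m$. This leaves a *residual error*, which they observe numerically to be small. Huang, Tian and Narayanan [2] showed that the construction is suboptimal and attained $\beta^*$ with much larger key alphabets. Appendix A reviews further related work.

When the key is as short as possible, however, grouping is optimal up to a factor of two, as we show below. This raises the question: *how small is the residual error of the best grouping?*

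One might expect an exponential answer, since every sequence has probability at least $e^{-O(T)}$. For rational sources, a nonzero residual is indeed at least $e^{-O(T)}$. For typical sources it is far smaller, because exchanging sequences of different types between groups produces very accurate cancellation.

Our contributions are as follows.

- We reduce watermarking with the shortest key to optimal grouping, allowing arbitrary embeddings and randomized decoders (Theorem 1).
- For almost every memoryless or Markov source, we show that the residual vanishes at rates between the min-entropy and the entropy, and we find its super-exponential order at lower rates (Theorem 2).
- For almost every binary memoryless source, we find the exact constant at every rate below the min-entropy (Theorem 3).

The optimal imbalance is also the optimal error of *intrinsic randomness*, that is, of converting a known source into a uniform variable. The exponent of that error was known at high rates [4, 5]. To our knowledge, its order below the min-entropy was not known.

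## 2 Problem Formulation

### 2.1 Notation

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $(y)_+=\max\{y,0\}$. The binary entropy function is $h$. The alphabet is $\mathcal X=[k]$ with $k\ge2$, and $Q$ is the law of $X^T$. Implied constants may depend on the source and on fixed parameters, but not on the length.

### 2.2 Embedding and Detection with a Uniform Key

The key $\zeta$ is uniform on $L$ values. For each message $j\in[m]$, the encoder chooses a coupling $\mathbb P_j$ of $Q$ and the key distribution. Thus the scheme is distortion-free, and the sample and the key are each independent of the message. This is the strong secrecy assumption of [1].

The decoder outputs $j\in\{0,\dots,m\}$ with probability $\gamma(j|x^T,\zeta)$, where $0$ means "unwatermarked". The worst-case false-alarm constraint is

$$\frac1L\sum_{\zeta}\sum_{j\in[m]}\gamma(j|x^T,\zeta)\le\alpha\qquad\text{for every }x^T.\tag{1}$$

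The average detection error is $\bar\beta=1-\frac1m\sum_j\mathbb E_{\mathbb P_j}[\gamma(j|X^T,\zeta)]$. We assume that $K:=m/\alpha$ is an integer, $K\ge2$. Let $\beta_{\rm key}$ be the minimum of $\bar\beta$ when $L=K$.

### 2.3 Grouping and the Residual Error

Define

$$\Delta:=\min_{\phi:\mathcal X^T\to[K]}\ \sum_{i=1}^K\Big(Q(\phi^{-1}(i))-\frac1K\Big)_+,\qquad \varepsilon_{\rm res}:=\Delta-\beta^*\ge0 .$$

This is the grouping objective of [1] with exactly $m/\alpha$ groups and no side constraints. The constrained version is treated at the end of Appendix E. Equivalently, $\Delta$ is the least total variation distance between a function of $X^T$ and the uniform law on $[K]$.

### 2.4 Generative Distributions

**Memoryless sources.** The letter probabilities $p_1,\dots,p_k$ are positive. There are $n=k-1$ free parameters.

**Stationary Markov sources.** The transition probabilities $p_{ij}$ are positive. There are $n=k(k-1)$ free parameters.

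"Almost every" refers to Lebesgue measure on the free parameters. We write $H$ for the entropy rate and $H_\infty=\lim_T-\frac1T\log\max_{x^T}Q(x^T)$ for the min-entropy rate. In asymptotic statements $K=K_T$ and $\frac1T\log K_T\to R$. For fixed $\alpha$, this $R$ is the information rate.

## 3 The Shortest Key at Finite Length

**Theorem 1 (Reduction to Grouping).** *For every $Q$, every scheme with $L$ key values has $\bar\beta\ge1-L/K$. For $L=K$,*

$$\max\{\beta^*,\Delta/2\}\le\beta_{\rm key}\le\Delta .$$

*The upper bound holds for every message, with a deterministic decoder.*

Thus $K$ is the least key size compatible with zero error, and this key size is exactly optimal whenever $\varepsilon_{\rm res}=0$.

**Converse (Sketch).** Constraint (1) lets the decoder accept only one key per message, on average. Reliable decoding therefore makes the key nearly a function of the sample and the message, and that function is a grouping. Appendix B gives the proof.

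### 3.1 Achievability for Theorem 1

We run the Latin square of [1] over all $K$ groups.

**Step 1 (Grouping).** Take $\phi:\mathcal X^T\to\mathbb Z_K$ attaining $\Delta$. Couple $X^T\sim Q$ with a uniform $U\in\mathbb Z_K$ so that $\Pr(\phi(X^T)\ne U)=\Delta$.

**Step 2 (Embedding).** Given key $\zeta\in\mathbb Z_K$ and message $j$, sample $X^T$ from its conditional law given $U=\zeta+j$.

**Step 3 (Decoding).** Output $j\in[m]$ if $\phi(x^T)-\zeta=j$ in $\mathbb Z_K$, and output $0$ if there is no such $j$.

Both marginals are correct for every message. Each sequence is accepted by exactly $m$ keys, so (1) holds. Each message has error $\Delta$.

## 4 The Residual Error as the Length Grows

**Theorem 2 (Order of the Residual Error).** *Consider either family of Section 2.4, with $n$ free parameters. For almost every source, the following hold for every sequence $(K_T)$.*

*(a) If $0\le R<H_\infty$, then $\beta^*=0$ for large $T$, and both $\varepsilon_{\rm res}$ and $\beta_{\rm key}$ are $\exp(-\Theta(T^{n+1}))$.*

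*(b) If $H_\infty<R<H$, then $\varepsilon_{\rm res}=0$ and $\beta_{\rm key}=\beta^*$ for all large $T$.*

The power of $T$ counts degrees of freedom. There are about $T^n$ types, and a group can choose among $e^{\Theta(T)}$ multiplicities for a constant fraction of them. In regime (b), the most likely sequences force some groups to overflow. This leaves enough room in the other groups to absorb all remaining imbalance.

For binary memoryless sources, the count is exact to first order. Define

$$E(R):=\int_0^1\big(h(u)-R\big)_+\,du .$$

**Theorem 3 (Exact Constant for Binary Sources).** *Fix a sequence $(K_T)$ of rate $R\ge0$. For almost every Bernoulli$(p)$ source with $R<H_\infty$,*

$$\lim_{T\to\infty}\frac1{T^2}\log\frac1{\beta_{\rm key}}=\lim_{T\to\infty}\frac1{T^2}\log\frac1{\varepsilon_{\rm res}}=E(R).$$

*In particular, for almost every $p$,*

$$\min_{G\subseteq\{0,1\}^T}\big|Q(G)-\tfrac12\big|=\exp\big(-T^2/2+o(T^2)\big).$$

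The bias determines the range of rates in which the formula applies, but it does not enter the formula.

**Proof Sketch for Theorems 2 and 3.** The mass of a group is essentially an integer polynomial in the source parameters. Both directions rely on lower bounds for the values of such polynomials.

- **Converse:** These bounds limit how close a group can come to $1/K$. For the exact constant, we first separate the masses of different groups and then transfer this separation to the fixed target $1/K$. See Appendix D.
- **Achievability:** The pigeonhole principle gives polynomials with tiny values, and the lower bounds show that these values are not too tiny. Products of such polynomials therefore give corrections at every scale, which we combine like digits. See Appendix E.

For Theorem 2 we use a known result.

**Mikhailov's theorem [10].** *For almost every $y\in\mathbb R^n$ there is $C$ such that*

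$$\log|P(y)|\ge-C(\deg P+\log\|P\|_\infty)^{n+1}$$

*for every nonconstant integer polynomial $P$ in $n$ variables. Here $\|P\|_\infty$ is the largest absolute value of a coefficient.*

Theorem 3 needs a sharp bound that takes every coefficient into account. For nonzero $P=\sum a_iX^i\in\mathbb Z[X]$, the *Newton polygon* is the least concave majorant of the points $(i,\log|a_i|)$ with $a_i\ne0$. Let $\mathcal A(P)$ be the area under it.

**Proposition 4.** *For almost every $\xi>0$ there is $C$ such that, for all integers $t\ge2$ and all nonzero $P\in\mathbb Z[X]$ with $\deg P\le t$ and $\|P\|_\infty\le e^t$,*

$$\log|P(\xi)|\ge-\mathcal A(P)-Ct\log t .$$

The proof is in Appendix C.

**Remark (Scope).** The restriction to almost every source is necessary. For algebraic parameters, $\Delta$ is either $0$ or at least $e^{-O(T)}$ (Appendix D.1). Our groupings depend on the exact parameters, and we do not claim that they can be found efficiently. We leave open the exact constant for $n\ge2$ and the boundary rate $R=H_\infty$.

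## 5 Numerical Examples

If $R=h(u)$ with $0<u\le\frac12$, integration gives

$$E(R)=\tfrac12-u-u(1-u)\log\tfrac{1-u}{u}.$$

| $R$ (nats) | 0 | 0.199 | 0.325 | 0.500 | 0.611 |
|---|---|---|---|---|---|
| $E(R)$ | 0.500 | 0.310 | 0.202 | 0.078 | 0.022 |

For comparison, take $p=2/3$ and $K=2$. The masses of subsets are exactly the multiples of $3^{-T}$ in $[0,1]$, so $\Delta=3^{-T}/2$. Almost every nearby bias has $\Delta=\exp(-T^2/2+o(T^2))$.

## A Related Works

**Multi-bit watermarking.** The model, the bound $\beta^*$ and the grouping objective come from [1]. The optimal constructions of [2] use keys that range over placements of the $m$ messages among all sequences. Neither paper gives the order of the residual error.

**Intrinsic randomness.** Vembu and Verdú [3] found the largest rate at which $\Delta\to0$. Hayashi [4] found the exponent of $\Delta$ for memoryless sources above a critical rate. Regula and Cheng [5] recover that exponent and note that the exponent of the standard converse diverges below the min-entropy. For almost every source, Theorem 2(b) shows that this converse is exact down to the min-entropy, and Theorem 2(a) gives the order below it. The link between couplings and $\Delta$ used in Theorem 1 is the maximal guessing coupling of Yu and Tan [6]. Specially chosen algebraic biases can simulate dice exactly [13].

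**Metric number theory.** Sprindžuk [7] found the optimal bound for $|P(\xi)|$ at fixed degree. Nesterenko [8] proved $\log|P(\xi)|\ge-Ct^2$. Amoroso [9] and Mikhailov [10] treated several complex and several real variables, respectively. A bound in terms of degree and height alone does not yield $E(R)$, which is why we need Proposition 4.

Its proof follows Sprindžuk in classifying polynomials by the distances of their roots from $\xi$. The determinant estimate in Lemma 5 is a genus-zero inequality of the kind proved by Yuan and Zhang [11], for which we give a direct proof. Appendix D.2 adapts the transference argument of Beresnevich and Velani [12].

## B Proof of Converse for Theorem 1

By (1), the success probability given $x^T$, averaged over messages, is at most $\frac1m\sum_{j,\zeta}\gamma(j|x^T,\zeta)\le L/K$.

Now let $L=K$, so that $\sum_{j,\zeta}\gamma(j|x^T,\zeta)\le m$. Since $\mathbb P_j(x^T,\zeta)\le\min\{Q(x^T),1/K\}$, we get $\bar\beta\ge\beta^*$.

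Let $\phi_j(x^T)$ maximize $\mathbb P_j(\zeta|x^T)$ over $\zeta$, and let $q_j(x^T)$ be the maximum. At most one key has conditional probability above $1/2$, so

$$\sum_\zeta\Big(\mathbb P_j(\zeta|x^T)-\tfrac12\Big)\gamma(j|x^T,\zeta)\le\big(q_j(x^T)-\tfrac12\big)_+\le\tfrac12q_j(x^T).$$

Averaging over $j$ and $x^T$ gives

$$\bar\beta\ge\frac1{2m}\sum_j\mathbb P_j\big(\zeta\ne\phi_j(X^T)\big).$$

The key is uniform, so each probability on the right is at least $\Delta$. ∎

## C Proof of Proposition 4

It suffices to treat $\xi\in[1/A,A]$ for a fixed $A\ge2$, and large $t$. In this appendix, implied constants depend only on $A$.

### C.1 Potentials

A *potential of degree $d$* is a function

$$u(z)=c+\sum_{i=1}^d\log\max\{|z-\theta_i|,r_i\},\qquad \theta_i\in\mathbb C,\ r_i\ge0.$$

Let $\omega_i$ be the uniform probability measure on the circle $|z-\theta_i|=r_i$, and put $\mu_u=\sum_i\omega_i$. The $i$-th summand of $u(z)$ equals $\int\log|z-z'|\,d\omega_i(z')$. For two potentials, define

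$$\langle u,u'\rangle:=d'c+\int u'\,d\mu_u=d'c+dc'+\sum_{i,j}\iint\log|z-z'|\,d\omega_i\,d\omega'_j .$$

We call the double integrals *pair terms*. The following properties are immediate.

1. The pairing is symmetric and additive, and every pair term is nondecreasing in the radii.
2. If $u'\le u''+\epsilon$ and $u',u''$ have equal degrees, then $\langle u,u'\rangle\le\langle u,u''\rangle+\epsilon d$.
3. For coprime $P,P'\in\mathbb Z[X]$, we have $\langle\log|P|,\log|P'|\rangle=\log|\mathrm{Res}(P,P')|\ge0$.

Let $P=a\prod_{i=1}^d(X-\theta_i)\in\mathbb Z[X]$ with $P(0)\ne0$. Its Mahler measure is $\mathsf M(P)=|a|\prod\max\{1,|\theta_i|\}$, and its *size* is $s(P)=d+\log\mathsf M(P)$. Size is additive over products. All roots satisfy $1/\mathsf M(P)\le|\theta_i|\le\mathsf M(P)$. We call $P$ *prime* if it is irreducible, $d\ge1$ and $a>0$.

Let $u_P$ be the potential with constant $\log|a|$, centers $\theta_i$ and radii $|\theta_i|/t$. Put $V(P)=\frac12\langle u_P,u_P\rangle$. Bounding $|z-z'|$ by $4\max\{1,|\theta_i|\}\max\{1,|\theta_j|\}$ gives $V(P)\le d\,s(P)$.

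Given $\xi_0$ and $\lambda>0$, define $V_{\xi_0,\lambda}(P)\le V(P)$ in the same way, using the smaller radii

$$r(\theta)=\min\big\{|\theta|/t,\ \max\{|\theta-\xi_0|,\lambda\}\big\}.$$

### C.2 Counting Polynomials

**Lemma 5.** *Let $\xi_0\in[1/A,A]$, $e^{-t^3}\le\lambda\le1$, $1\le s\le t$ and $W\ge0$. At most $\exp(W+O(s\log t))$ prime polynomials satisfy $s(P)\le s$ and $V_{\xi_0,\lambda}(P)\le W$.*

*Proof.* **Classes.** Partition $\{e^{-t}\le|\theta|\le e^t\}$ into $t^{O(1)}$ cells so that $|\theta-\theta'|\le r(\theta)/t$ for any two points of a cell. The common refinement of log-polar grids around $0$ and $\xi_0$ does this, with a square grid inside $|\theta-\xi_0|\le\lambda$.

Classify the polynomials by degree, by $\lfloor\log a\rfloor$, and by the multiset of cells containing their roots. There are $\exp(O(s\log t))$ classes, so it suffices to bound the size of a class with at least two members.

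Fix a member $P_0$, with degree $d$, leading coefficient $a$ and roots $\theta_i$. Let $u$ be its potential with radii $r(\theta_i)$, and put $\nu=\mu_u/d$. Every member $P$ satisfies

$$\log|P|\le u+1+d\log(1+1/t)\le u+2.\tag{2}$$

Taking $P\ne P_0$, properties 2 and 3 give $0\le\langle\log|P_0|,u\rangle+2d$. With $c_0=\log a+2$, this reads

$$\int\log|P_0|\,d\nu+c_0\ge0.\tag{3}$$

**A positivity statement.** We claim that every nonzero $S\in\mathbb Z[z_1,\dots,z_r]$ satisfies

$$\Phi(S):=\int\log|S|\,d\nu^{\otimes r}+\frac{c_0}{d}\sum_j\deg_{z_j}S\ge0.\tag{4}$$

We use induction on $r$, the case $r=0$ being clear. Since $\Phi$ is additive over products, (3) lets us assume that $P_0(z_r)$ does not divide $S$. Put $f=\deg_{z_r}S$. The resultant

$$S_1=a^f\prod_{i=1}^dS(z_1,\dots,z_{r-1},\theta_i)$$

is then a nonzero integer polynomial with $\deg_{z_j}S_1\le d\deg_{z_j}S$. By subharmonicity,

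$$\int\log|S|\,d\nu(z_r)\ge\frac{\log|S_1|-f\log a}{d}.$$

Hence $\Phi(S)\ge\Phi(S_1)/d\ge0$.

**A determinant.** Suppose the class spans a real vector space of dimension $r\le d+1$. Choose linearly independent members $P_1,\dots,P_r$ whose index $D$ in the lattice of integer polynomials of this space is maximal. By Cramer's rule, every member is a combination of them with coefficients in $[-1,1]$. The class therefore has at most $3^rD$ members.

Expressing the $P_i$ in a basis of the lattice gives

$$\det\big(P_i(z_j)\big)=D\,S(z_1,\dots,z_r)\prod_{i<j}(z_j-z_i),$$

where $S$ is a nonzero integer polynomial of degree at most $d+1-r$ in each variable. By (2), the logarithm of the modulus of the left side is at most $\log r!+\sum_j(u(z_j)+2)$.

Put $I=\iint\log|z-z'|\,d\nu\,d\nu$. Then $\int u\,d\nu=\log a+dI$ and $2V_{\xi_0,\lambda}(P_0)=2d\log a+d^2I$. Integrating against $\nu^{\otimes r}$ and using (4),

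$$\begin{aligned}\log D&\le r(\log a+dI)-\binom r2I+\frac{r(d+1-r)}d\log a+O(d\log t)\\&=\frac{r(2d+1-r)}{d^2}\,V_{\xi_0,\lambda}(P_0)+O(d\log t).\end{aligned}$$

Finally, $r(2d+1-r)\le d(d+1)$ and $V_{\xi_0,\lambda}(P_0)\le\min\{W,ds\}$. So $\log D\le W+s+O(d\log t)$. ∎

### C.3 Prime Polynomials

**Lemma 6.** *For almost every $\xi\in[1/A,A]$ and all large $t$, every prime $P$ with $s(P)\le t$ satisfies*

$$-\log|P(\xi)|\le V(P)_++O(s(P)\log t).$$

*Proof.* Assume that $\xi$ is transcendental. Put $\eta=1/(20At)$ and $\rho_i=\big(\log(\eta/|\xi-\theta_i|)\big)_+$. Order the roots so that $\rho_1\ge\rho_2\ge\cdots$, with $\rho_2=0$ if $d=1$. Then

$$-\log|P(\xi)|\le\sum_i\rho_i+d\log(1/\eta).$$

Let $s=\lceil s(P)\rceil$ and $B=C_1s\log t$, with $C_1$ a large constant. Call $\xi$ *bad* for $t$ if some $P$ as in the statement has

$$\sum_i\rho_i\ge V(P)_++3B.\tag{5}$$

We show that the bad set has measure $O(t^{-2})$. The Borel–Cantelli lemma then finishes the proof.

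**The nearest root.** Let $k_{ij}$ be the pair terms of $\langle u_P,u_P\rangle$. We have $k_{ij}\ge\log|\theta_i-\theta_j|$ and $k_{ij}\ge\log(|\theta_i|/t)$. In particular, $k_{ij}\ge\log(10\eta)$ when $\rho_i>0$. It follows that, for $i\ne j$,

$$k_{ij}\ge\log|\theta_i-\theta_j|+\min\{\rho_i,\rho_j\}.$$

Also $\sum_ik_{ii}=\log(|P(0)|/a)-d\log t$. The discriminant of $P$ is a nonzero integer, so summing gives

$$2V(P)\ge2\sum_i(i-1)\rho_i-d\log t.$$

Thus $\sum_{i\ge2}\rho_i\le V(P)+d\log t$, and (5) implies $\rho_1\ge2B$.

**Localization.** Set

$$\ell=\lfloor\min\{\rho_2,\rho_1-B\}\rfloor,\qquad\lambda=\eta e^{-\ell},\qquad\rho_i'=\min\{\rho_i,\ell\}.$$

Then $0\le\ell\le2t^2$, $\rho_2\le\ell+B+1$, and $\rho_i'\ge\rho_i/2-1$ for $i\ge2$. Choose $\xi_0$ with $|\xi-\xi_0|\le\lambda$ from a fixed $\lambda$-net of $[1/A,A]$ with $O(1/\lambda)$ points.

If $\rho_i>0$, the circle of radius $r(\theta_i)$ around $\theta_i$ lies within $4\eta e^{-\rho_i'}$ of $\xi_0$. When $\rho_i,\rho_j>0$, including the case $i=j$, the new pair term is therefore at most

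$$\log(8\eta)-\min\{\rho_i',\rho_j'\}\le k_{ij}-\min\{\rho_i',\rho_j'\}.$$

The other pair terms do not increase. Hence

$$\begin{aligned}V_{\xi_0,\lambda}(P)&\le V(P)-\sum_i(i-\tfrac12)\rho_i'\\&\le V(P)-2\ell-\sum_{i\ge3}\rho_i+2d\\&\le\rho_1+\rho_2-2\ell-3B+2d\ \le\ \rho_1-\ell-B,\end{aligned}$$

where the third inequality uses (5). The last expression is nonnegative. So $W=\lceil V_{\xi_0,\lambda}(P)_+\rceil$ satisfies $W\le t^2$ and

$$|\xi-\theta_1|=\eta e^{-\rho_1}\le\lambda e^{1-W-B}.$$

**Union bound.** There are $O(t^5)$ triples $(s,\ell,W)$. For each triple there are $O(1/\lambda)$ points $\xi_0$. For each $\xi_0$, Lemma 5 allows $\exp(W+O(s\log t))$ polynomials, each with at most $s$ roots. The bad points belonging to one triple thus have measure at most $\exp(O(s\log t)-B)$. This is at most $t^{-7}$ if $C_1$ is large. ∎

### C.4 All Polynomials

Removing a power of $X$ changes $\log|P(\xi)|$ by $O(t)$ and preserves $\mathcal A(P)$. So assume $P(0)\ne0$. After replacing $t$ by $3t$, we also have $s(P)\le t$.

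Write $P=b\prod_iP_i$, where $b\in\mathbb Z$ and the $P_i$ are prime, listed with repetition. Let $d=\deg P$ and $d_i=\deg P_i$.

Consider $U(z)=\max_i\log|a_iz^i|$. Let $-\log\tau_1,\dots,-\log\tau_d$ be the slopes of the Newton polygon on unit intervals. Then

$$U(z)=\log|a_d|+\sum_j\log\max\{|z|,\tau_j\},$$

so $U$ is a potential of degree $d$. The trapezoid rule gives

$$\langle U,U\rangle=2d\log|a_d|+\sum_{i,j}\log\max\{\tau_i,\tau_j\}=2\mathcal A(P).$$

If $|z-\theta|<|\theta|/t$, then $|\theta|\le2|z|$. Hence $u_P(z)$ is at most the mean of $\log|P|$ on the circle with center $z$ and radius $2|z|/t$. This gives

$$u_P\le U+\log(d+1)+2.\tag{6}$$

The mean of $\log|P_i|$ on any circle around $0$ is at least $\log|P_i(0)|\ge0$. Therefore $\langle U,u_{P_i}\rangle\ge0$.

If $V(P_i)>0$, then $\langle u_{P_i},u_{P_j}\rangle\ge0$ for every $j$, by properties 1 and 3. In that case (6) gives

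$$2V(P_i)\le\langle u_{P_i},u_P\rangle\le\langle u_{P_i},U\rangle+O(d_i\log t).$$

Summing over all $i$ and using (6) again,

$$2\sum_iV(P_i)_+\le\langle u_P,U\rangle+O(t\log t)\le2\mathcal A(P)+O(t\log t).$$

Lemma 6, applied to each factor, proves Proposition 4. ∎

**Corollary 7.** *For almost every $p\in(0,1)$, with $q=1-p$, the following holds whenever $R_t\to R\ge0$. Uniformly over nonzero integer vectors with $|a_i|\le e^{-R_tt}\binom ti$,*

$$\Big|\sum_{i=0}^ta_ip^iq^{t-i}\Big|\ge\exp\big(-(E(R)+o(1))t^2\big).$$

*Proof.* The Newton polygon lies below the concave function $i\mapsto t(h(i/t)-R_t)$. Its area is therefore at most $t^2E(R_t)$. Apply Proposition 4 at $\xi=p/q$, with $2t$ in place of $t$. ∎

## D Proof of Converse for Theorems 2 and 3

In an optimal grouping, every group $G$ satisfies $\Delta\ge|Q(G)-1/K|$. By Theorem 1, it suffices to bound $\Delta$.

### D.1 General Sources

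Use the free parameters $p_{ij}$ with $j\ge2$, or $p_j$ with $j\ge2$. By the Markov chain tree theorem, the stationary probabilities are ratios of integer polynomials with a common denominator $Z$. This denominator equals $1$ at the origin, where the source emits only the letter $1$. In the memoryless case take $Z=1$.

For any set $G$, the expression $Z\cdot(KQ(G)-1)$ is an integer polynomial in the parameters. It has degree $O(T)$ and coefficients at most $e^{O(T)}$. It is nonzero, since its value at the origin is $K-1$ or $-1$. Mikhailov's theorem gives $\Delta\ge\exp(-O(T^{n+1}))$ for almost every source.

For algebraic parameters, Liouville's inequality shows that the value of the same polynomial is either zero or at least $e^{-O(T)}$ in modulus. ∎

### D.2 Binary Sources

Let $a_i$ count the sequences with $i$ ones in a group. The average of $\sum_ia_i/\binom Ti$ over the groups is $(T+1)/K$. Some group therefore satisfies

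$$0\le a_i\le\frac{T+1}K\binom Ti\qquad\text{for all }i.$$

Let $\mathcal F_T$ be the finite set of polynomials $f(p)=\sum_ia_ip^i(1-p)^{T-i}-1/K$ with such integer coefficients. Then $\Delta\ge\min_{f\in\mathcal F_T}|f(p)|$. Also $|f(0)|\ge1/K$ for every $f\in\mathcal F_T$.

Fix $\delta>0$, and put $\epsilon_1=\exp(-(E(R)+\delta)T^2)$ and $\epsilon_2=\epsilon_1e^{-\delta T^2}$. Let $\Gamma_N$ be the set of $p$ at which, for every $T\ge N$, distinct members of $\mathcal F_T$ differ by at least $2\epsilon_1$. By Corollary 7, $\bigcup_N\Gamma_N$ has full measure.

Fix $N$ and a large $T\ge N$. Let

$$Y_T=\{p\in\Gamma_N:|f(p)|<\epsilon_2\text{ for some }f\in\mathcal F_T\}.$$

Let $I$ be a component of $\{p\in(0,1):|f(p)|<\epsilon_1\}$ for some $f\in\mathcal F_T$. Since $|f(0)|>\epsilon_1$, we have $\sup_I|f|=\epsilon_1$. By the definition of $\Gamma_N$, no other member of $\mathcal F_T$ is below $\epsilon_2$ in modulus on $\Gamma_N\cap I$. So $|f|<\epsilon_2$ on $Y_T\cap I$.

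Remez's inequality states that $\sup_I|f|\le(4|I|/|Y|)^T\sup_Y|f|$ for real polynomials of degree at most $T$ and sets $Y\subseteq I$ of positive measure. It yields

$$|Y_T\cap I|\le4e^{-\delta T}|I|.$$

Finitely many such intervals cover $Y_T$, and a minimal subcover contains each point at most twice. Thus $|Y_T|\le8e^{-\delta T}$. By the Borel–Cantelli lemma, almost every $p$ has $\Delta\ge\epsilon_2$ for all large $T$. Let $\delta\to0$ along a sequence. ∎

## E Proof of Achievability for Theorems 2 and 3

Throughout, $R<H$ and $T$ is large.

### E.1 From Fine Corrections to a Grouping

Fix $\kappa\in(0,H-R)$ and put $w=e^{-T(H-\kappa)}$. A *tuning system of precision $\epsilon$* consists of disjoint sets $\mathcal R_1,\dots,\mathcal R_K\subseteq\mathcal X^T$, called *reserves*, and a number $b\ge0$, with two properties:

- $b\le Q(\mathcal R_i)=o(1/K)$, uniformly in $i$;
- for each $i$, every number in $[b,b+w]$ is within $\epsilon$ of the mass of a subset of $\mathcal R_i$.

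**Lemma 8.** *Suppose tuning systems exist with $\frac1T\log\epsilon\to-\infty$. If $R<H_\infty$, then $\Delta\le2K\epsilon$. If $H_\infty<R<H$, then $\Delta=\beta^*$.*

*Proof.* By the asymptotic equipartition property, the sequences of mass above $w$ have total mass $o(1)$. Call a sequence *large* if its mass is at least $1/(2K)$. Their number $N$ is $o(K)$, and none belongs to a reserve.

Open one group for each large sequence, and call the other $K-N$ groups *ordinary*. Assign a reserve to every ordinary group except the last, and release the unassigned reserves.

Distribute the unreserved sequences with mass in $(w,1/(2K))$ among the ordinary groups, always using the currently lightest group. Each ordinary group then has mass at most $(1/2+o(1))/K$. The unreserved sequences of mass at most $w$ form the *pool*. Continue as follows.

1. To each non-ordinary group of mass below $1/K$, add pool sequences until its mass lies in $[1/K-w,1/K]$.
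2. Process the ordinary groups in order, except the last. Give the current group the unused part of the preceding reserve. Add pool sequences until its mass lies in $[1/K-\epsilon-b-w,\ 1/K-\epsilon-b]$. Then use its own reserve to bring the mass into $[1/K-2\epsilon,1/K]$.
3. Put everything that remains in the last group.

If the pool runs out, stop adding pool sequences and pass each remaining reserve whole to the next group. In that case only singleton groups exceed $1/K$, so $\Delta\le\beta^*$.

Otherwise, the first $K-1$ groups have total overflow $\beta^*$ and total shortfall at most $Nw+2K\epsilon$. The last group exceeds $1/K$ by at most $Nw+2K\epsilon-\beta^*$. In both cases,

$$\Delta\le\max\{\beta^*,\ Nw+2K\epsilon\}.\tag{7}$$

If $R<H_\infty$, then $N=0$ and $\beta^*=0$, which proves the first claim.

Now let $R>H_\infty$, and let $N'\ge1$ count the sequences of mass at least $2/K$. Then $\beta^*\ge N'/K$. We claim that $N=O(TN')$.

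A large sequence of mass below $2/K$ is less likely than a fixed most likely sequence by a factor $e^{cT}$, for some constant $c>0$. Cut both sequences into blocks of a fixed length $\ell$, the last block possibly shorter. All transition probabilities are positive, so each block boundary contributes a bounded factor. Hence, for some block, substituting the block of the most likely sequence multiplies the mass by at least $e^{c\ell/2-O(1)}$. This is at least $4$ if $\ell$ is large enough. The substitution map is at most $Tk^\ell$-to-one, which proves the claim.

Since $Kw$ is exponentially small, $Nw+2K\epsilon=o(N'/K)$. Thus (7) gives $\Delta=\beta^*$. ∎

### E.2 Corrections at Every Scale

**Lemma 9.** *(i) Suppose*

$$0<c_1<\liminf_t\lambda_t/t^{n+1}\le\limsup_t\lambda_t/t^{n+1}<c_2.$$

*Then every $\Lambda\ge0$ equals $\sum_i\lambda_{t_i}+O(1)$ for a possibly empty list $(t_i)$ with*

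$$\sum_it_i\le\frac{(\Lambda/c_2)^{1/(n+1)}}{1-(1-c_1/c_2)^{1/(n+1)}}.$$

*(ii) Suppose real numbers $g_0,\dots,g_J$ satisfy $|g_j|=ge^{-j+O(1)}$. Then every real $\sigma$ is within $O(ge^{-J})$ of $\sum_jm_jg_j$, for integers with $m_0=O(|\sigma|/g)$ and $m_j=O(1)$ for $j\ge1$.*

*Proof.* (i) If $\Lambda$ exceeds a suitable constant, then $t=\lfloor(\Lambda/c_2)^{1/(n+1)}\rfloor$ satisfies $(c_1/c_2)\Lambda\le\lambda_t\le\Lambda$. Subtract $\lambda_t$ and repeat. The remainders decay geometrically, which gives the bound.

(ii) Divide successively by $g_0,g_1,\dots,g_J$ with remainder. ∎

### E.3 Binary Sources

Let $p$ satisfy Corollary 7. Fix $\delta\in(0,1)$ and $\kappa>0$ with $R':=R+4\kappa<H$.

Let $\mathcal B_t$ be the set of integer forms $\sum_ia_ip^iq^{t-i}$ with $|a_i|\le e^{-R't}\binom ti$. Vandermonde's identity gives $\mathcal B_s\mathcal B_t\subseteq\mathcal B_{s+t}$.

There are $\exp((E(R')+o(1))t^2)$ forms in $\mathcal B_t$ with nonnegative coefficients, and their values lie in $[0,1]$. Subtract two whose values are closest. Together with Corollary 7, this gives $F_t\in\mathcal B_t$ with

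$$\lambda_t:=-\log|F_t|-tH=(E(R')+o(1))t^2.$$

Put $J=\lfloor(1-\delta)E(R')T^2\rfloor$. Apply Lemma 9(i) with $n=1$ and with $c_1,c_2$ close to $E(R')$. Each integer $j\in[0,J]$ then equals $\sum_i\lambda_{t_i}+O(1)$, with $t':=T-\sum_it_i\ge\delta T/3$.

Since $h(p)>R'$, the monomial $p^{\lfloor pt'\rfloor}q^{t'-\lfloor pt'\rfloor}$ belongs to $\mathcal B_{t'}$. Its value is $e^{-t'H+O(1)}$. Multiplying it by $\prod_iF_{t_i}$ gives

$$G_j\in\mathcal B_T,\qquad|G_j|=e^{-TH-j+O(1)}.$$

By Lemma 9(ii), every $\sigma\in[0,w]$ is within $e^{-J}$ of an integer form whose coefficients are $O(e^{\kappa T})e^{-R'T}\binom Ti$. These coefficients therefore satisfy

$$|a_i|\le B_i:=\Big\lfloor e^{-(R+2\kappa)T}\binom Ti\Big\rfloor.$$

Give each reserve $2B_i$ sequences with $i$ ones, for every $i$. The reserves can be disjoint because $2KB_i\le\binom Ti$. Each has mass at most $2e^{-(R+2\kappa)T}=o(1/K)$.

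Put $b=\sum_iB_ip^iq^{T-i}$. Choosing $B_i+a_i$ sequences of each type approximates $b+\sigma$ within $e^{-J}$. So we have a tuning system of precision $e^{-J}$. Apply Lemma 8 and let $\kappa,\delta\to0$. With Appendix D.2 and Theorem 1, this proves Theorem 3. Its last statement is the case $K=2$, since $E(0)=1/2$. ∎

### E.4 General Sources

**Coordinates.** Following the letter $1$, the conditional probability of the word $(i,j,1)$, divided by that of $(1,1,1)$, is

$$y_{ij}=p_{1i}p_{ij}p_{j1}/p_{11}^3.$$

For Markov sources, use the $n$ words with $i\ge2$. For memoryless sources, use the $n$ words with $i\ge2$ and $j=1$, for which $y_{i1}=p_i/p_1$.

The resulting vector $y\in\mathbb R^n$ determines the source. This is clear in the memoryless case. In the Markov case, $y_{11}=1$ and $y_{1j}=y_{j1}$, so $y$ determines the positive matrix

$$\frac{y_{ij}}{y_{j1}}=\frac{p_{1i}\,p_{ij}}{p_{11}\,p_{1j}}.$$

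Its Perron eigenvalue is $1/p_{11}$ and its Perron vector is $(p_{1i})_i$. These recover all $p_{ij}$.

The map from parameters to $y$ is thus rational and injective, so its Jacobian is nonzero almost everywhere. Consequently $y$ satisfies Mikhailov's theorem for almost every source.

**Corrections.** Let $\mathcal C_t$ consist of the integer polynomials in $n$ variables of degree at most $t$ whose coefficients have absolute sum at most $e^t$. Then $\mathcal C_s\mathcal C_t\subseteq\mathcal C_{s+t}$.

There are $\exp(\Theta(t^{n+1}))$ members of $\mathcal C_t$ with all coefficients in $[0,e^t/\binom{t+n}n]$. Their values at $y$ lie in $[0,e^{O(t)}]$. The pigeonhole principle and Mikhailov's theorem give $F_t\in\mathcal C_t$ with $-\log|F_t(y)|=\Theta(t^{n+1})$.

Put $D=\lfloor\kappa T\rfloor$. By Lemma 9(i), for some $J=\Theta(D^{n+1})$ and every integer $j\in[0,J]$, there is $G_j\in\mathcal C_D$ with $|G_j(y)|=e^{-j+O(1)}$.

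**Reserves.** For each $\mathbf e\in\mathbb Z_{\ge0}^n$ with $|\mathbf e|\le D$, form a prefix. It starts with the letter $1$, continues with $e_l$ copies of the $l$-th word for $l=1,\dots,n$, and ends with $D-|\mathbf e|$ copies of $(1,1,1)$. These prefixes are distinct. Each has length $1+3D$, ends in $1$, and has probability $\Pr(X_1=1)\,p_{11}^{3D}\,y^{\mathbf e}$.

Let $T'=T-1-3D$. There are polynomially many types of continuations of length $T'$ after the letter $1$. By equipartition, one type contains $e^{T'(H+o(1))}$ continuations, all with the same conditional probability $e^{-T'(H+o(1))}$.

The prefix $\mathbf e$ followed by any of these continuations has mass $g\,y^{\mathbf e}$, where $g=e^{-TH+O(\kappa T)}$. Here and below, the constants in $O(\kappa T)$ depend only on the source.

By Lemma 9(ii), every $\sigma\in[0,w]$ is within $O(ge^{-J})$ of $g\sum_{\mathbf e}a_{\mathbf e}y^{\mathbf e}$. The coefficients are integers with $|a_{\mathbf e}|\le B$, for an integer $B=e^{O(\kappa T)}$.

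For small $\kappa$, there are enough continuations to give each of the $K$ reserves $2B$ of its own. Let the reserve consist of all prefixes followed by these continuations. Its mass is $e^{-TH+O(\kappa T)}=o(1/K)$.

With $b=gB\sum_{\mathbf e}y^{\mathbf e}$, choosing $B+a_{\mathbf e}$ continuations for each prefix gives a tuning system of precision $\exp(-\Theta(T^{n+1}))$. Lemma 8, Appendix D.1 and Theorem 1 prove Theorem 2. ∎

**Remark (The Constrained Grouping of [1]).** In [1], the number of groups is free, and at least $m$ groups must have mass at least $\alpha/m$. Sequences of mass at least $\alpha/m$ stay singletons, and the residual is the overflow of the other groups. For fixed $\alpha<1$ and almost every binary memoryless source with $R<H$, this residual is also $\exp(-(E(R)+o(1))T^2)$.

For the upper bound, fill $m$ groups from the pool, whose mass is $1-o(1)$. Tune each into $[1/K,1/K+2\epsilon]$ using Appendix E.3, and leave all other sequences as singletons. For the lower bound, only $o(m)$ sequences have mass at least $1/K$, so at least $m/2$ other groups must reach $1/K$. Appendix D.2 applies to these groups with $T+1$ replaced by $2(T+1)/\alpha$.
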